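# The Probability That a Sparse Random Matrix over a Finite Field Has a Sparse Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract**—An approximation of Chen, Lu and Dong to the decoding success probability of sparse random linear network coding treats the inverse of a sparse random matrix as equally sparse. In this paper, we determine how unlikely such an inverse is and which matrices have one. Let $H$ be an $n\times n$ matrix over a fixed field $F_q$ whose entries are independently zero with probability $1-p$ and otherwise uniform on the non-zero elements, and let $d=pn$. If $p\to0$ and $d\to\infty$, then $H$ has an inverse with at most $pn^2$ non-zero entries with probability $\exp(-(3/4+o(1))pn^2)$. More generally, for a fixed integer $\ell\ge1$ and $d^{\ell-1}\le s=o(\min\{d^\ell,n\})$, it has an inverse with at most $sn$ non-zero entries with probability $\exp(-(\frac12+\frac1{2\ell}+o(1))pn^2)$. Given this event, with probability tending to one, $H$ is strictly block triangular with $\ell$ nearly equal layers, up to row and column permutations and $o(pn^2)$ entries. Finally, if $d=\Omega(\ln n)$ and $p\le1-1/q$, an inverse of density at most any fixed $\beta\in(0,1-1/q)$ occurs with probability $\exp(-\Theta(pn^2))$.

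**Index Terms**—Sparse random linear network coding, sparse matrices, matrix inversion, large deviations.

## I. Introduction

Reliable multicast requires codes that tolerate packet loss and are cheap to process. Sparse Random Linear Network Coding (SRLNC) lowers the processing cost by setting most coding coefficients to zero. A receiver, however, has to undo the coding matrix, and the inverse of a sparse matrix need not be sparse.

The inverse also enters the analysis of SRLNC. Chen, Lu and Dong [1] derived a closed-form approximation to the decoding success probability. It rests on their Lemma 3, which models the entries of the inverse of a nonsingular sparse random matrix as independent and equally sparse. They observed that the true inverse can be denser, and left a better description as future work. This raises two questions. How often is the inverse as sparse as the model says? How much must the code be changed to make it so?

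Several works have studied sparse random matrices over $F_q$ asymptotically. The limiting nonsingular probability and rank distribution were obtained in [2]–[4], and the rank at bounded average degree in [5]. Gorodetsky [6] studied the entries of a uniform nonsingular matrix. In the non-asymptotic setting, Blömer, Karp and Welzl [7] bounded the probability of a linear dependence, and [8] expressed that probability exactly as a sum over full rank matrices. These results do not estimate the probability of a sparse inverse, and we know of no earlier estimate of it.

In addition, there are related structural results. In the absence of cancellation, the pattern of an inverse is a transitive closure [9]. Linear spaces of nilpotent matrices of bounded index obey dimension bounds of Turán type [10]. Almost all triangle-free graphs with a prescribed, sufficiently large number of edges are nearly bipartite [11]. Our results are an algebraic counterpart of the last statement, with all cancellations allowed.

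In this paper, $q$ is fixed, $p$ is the density of the matrix, and $d=pn$. The main contributions are as follows.

- For $p\to0$ and $d\to\infty$, we find the exact exponent of the probability that the inverse has at most $sn$ non-zero entries, whenever $d^{\ell-1}\le s=o(\min\{d^\ell,n\})$ for a fixed $\ell$. We also find the typical structure of such matrices (Theorems 1 and 2). The case $s=d$ considered in [1] has exponent $3/4$.
- In the same regime, we show that a fraction $(1/4+o(1))^w$ of the matrices with $w=dn$ non-zero entries have an inverse that is at least as sparse. We also show that the least change of ensemble that gives the inverse mean density at most $p$ has relative entropy $(3/4+o(1))pn^2$ (Corollaries 1 and 2).
- For $d=\Omega(\ln n)$ and $p\le1-1/q$, including fixed $p$, we show that an inverse of density at most a fixed $\beta\in(0,1-1/q)$ has probability $\exp(-\Theta(pn^2))$ (Theorem 3).

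Section II describes the model. Section III proves the theorems, and Section IV gives their consequences. Section V concludes the paper.

## II. System Model

A receiver holds $n$ coded packets of a generation of $n$ source packets. Their coding vectors are the columns of an $n\times n$ matrix $H$ with independent entries, distributed as

$$
\Pr\{h=t\}=\begin{cases}p_0=1-p,&t=0,\\ p/(q-1),&t\in F_q\setminus\{0\},\end{cases}\tag{1}
$$

where $0<p\le1-1/q$. Column $j$ of $H^{-1}$ specifies the combination of coded packets that recovers source packet $j$.

The weight $\operatorname{wt}(\cdot)$ of a vector or matrix is its number of non-zero entries. We put $\operatorname{wt}(H^{-1})=\infty$ if $H$ is singular, and study

$$
Q(s)=\Pr\{\operatorname{wt}(H^{-1})\le sn\}.
$$

The parameters $p$, $d=pn$ and $s$ may depend on $n$, and limits are taken as $n\to\infty$. Note that $dn=pn^2$.

Every value in (1) has probability at most $p_0$. Hence a random vector satisfies $k$ independent affine equations with probability at most $p_0^k$, as in [7, Th. 6.3]. It follows that

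$$
\Pr\{H\text{ is nonsingular}\}\ge\prod_{k\ge1}(1-p_0^k)\ge e^{-2/p}.\tag{2}
$$

The last step uses $-\sum_k\ln(1-p_0^k)=\sum_{r\ge1}\frac{p_0^r}{r(1-p_0^r)}\le\sum_{r\ge1}\frac1{r^2p}$. If $d\to\infty$, the bound (2) is $e^{-o(dn)}$. Thus conditioning on nonsingularity changes none of the exponents below.

We write $[N]=\{1,\dots,N\}$, and $e_j$ for a unit vector. The vectors supported in $V$ form the subspace $F_q^V$. The restriction of a subspace $W$ to the coordinates $T$ is $W|_T$. We call $T$ an *information set* of $W$ if restriction is a bijection from $W$ to $F_q^T$. For a matrix $X$, the columns in $V$ form $X_V$, and $X_{I,C}$ is the submatrix with rows $I$ and columns $C$.

## III. Performance Analysis

### A. Previous Results Analysis

The model of [1, Lem. 3] predicts $\operatorname{wt}(H^{-1})\approx dn$. Two direct approaches to the probability of this event fail.

1. The pattern argument of [9] excludes cancellation. Let $G_1,G_2$ be nonsingular and block diagonal with respect to two partitions into blocks of size at most $\sqrt d$. Then $G_1G_2$ and its inverse both have weight at most $dn$, however well the two partitions mix. Constructions of this kind must be shown to be negligible.
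2. A union bound over all sparse inverses has $\exp(\Theta(dn\ln(1/p)))$ terms. This is too many for an event of probability $e^{-\Theta(dn)}$.

We instead record a few columns of the inverse, of total weight $o(dn)$. These force a set of columns of $H$ to be almost zero. Eliminating that set leaves a smaller random matrix, shifted by a known matrix, whose inverse is sparser by a factor of almost $d$. We then repeat the argument.

The use of a short record, or *fingerprint*, follows the container method [12], [13]. Describing a matrix through a few sparse columns appears in [14]. Lemma 1 below uses the Fourier and Hölder technique of Halász [15]. The removal of subcodes with small support in Lemma 2 is in the spirit of [16].

### B. The Structure of Matrices With a Sparse Inverse

An *$\ell$-layering* of an $N\times N$ matrix consists of ordered partitions $R_1,\dots,R_\ell$ of the rows and $C_1,\dots,C_\ell$ of the columns, with $|R_k|=|C_k|$. Empty parts are allowed, and $\ell=\infty$ allows any number of parts. The *lower region* of the layering is $\bigcup_{i\ge k}R_i\times C_k$. Its size is

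$$
\tfrac12\Big(N^2+\sum_k|R_k|^2\Big)\ge\kappa_\ell N^2,\qquad \kappa_\ell=\frac12+\frac1{2\ell},\quad\kappa_\infty=\frac12 .
$$

Let $\Delta_\ell(X,b)$ be the least number of non-zero entries of $X$ in the lower region of an $\ell$-layering, when up to $b$ columns may be ignored. Put $\Delta_\ell(X)=\Delta_\ell(X,0)$.

A square matrix is *$(s,b)$-light* if it is nonsingular and all but at most $b$ columns of its inverse have weight at most $s$. The empty matrix counts as light.

The first lemma shows that well-spread linear constraints make non-zero entries expensive.

**Lemma 1.** *Let $p\le1/4$, and let $\lambda\ge1$ be an integer with $\lambda p\le1$. Let $U\subseteq F_q^V$ be a subspace such that*

$$
|T|\le\lambda\dim U|_T\quad\text{for all }T\subseteq V.\tag{3}
$$

*Let $X$ have $N\le n$ rows, columns indexed by $V$, and independent entries with law (1). For every linear map $\varphi:U\to F_q^N$,*

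$$
\mathbb E\Big[(\lambda p)^{-\operatorname{wt}(X)/2}\,\mathbf 1\{Xu=\varphi(u)\text{ for all }u\in U\}\Big]\le e^{d|V|/2}.
$$

*Proof:* See the appendix. ∎

The second lemma selects the fingerprint.

**Lemma 2.** *Let $y_j$, $j\in G$, be linearly independent vectors in $F_q^N$. Let $\theta>0$, and let $\lambda\ge2\theta$ be an integer. There are a set $J\subseteq G$ and a partition $[N]=V\cup F_0\cup C$ with the following properties, where*

$$
W=\operatorname{span}\{y_j:j\in J\},\qquad U=W\cap F_q^V,\qquad L=W+F_q^V .
$$

- *(a) $|J|\le N/\theta$, $|F_0|\le N/\lambda$, and $F_q^N=L\oplus F_q^C$.*
- *(b) $U$ satisfies (3).*
- *(c) For all but at most $\theta N/\lambda$ indices $j\in G$, the projection of $y_j$ onto $F_q^C$ along $L$ has weight at most $\theta$.*

*Proof:* See the appendix. ∎

In the next three lemmas, $X$ is an $N\times N$ matrix with independent entries of law (1), where $N\le n$. The matrix $M$ is fixed and arbitrary, and $A=X+M$.

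A *fingerprint* consists of a set $J\subseteq[N]$, linearly independent vectors $(y_j)_{j\in J}$, and a partition $V,F_0,C$ of $[N]$ with $F_q^N=L\oplus F_q^C$. Here $W,U,L$ are defined as in Lemma 2. The event associated with the fingerprint is

$$
\mathcal E=\{A\text{ is nonsingular and }Ay_j=e_j\text{ for all }j\in J\}.
$$

On $\mathcal E$, the map $u\mapsto X_Vu=Au-Mu$ on $U$ is determined by the fingerprint and $M$. So Lemma 1 applies to $X_V$ whenever (3) holds.

**Lemma 3.** *Fix a fingerprint. There are a set $I$ of $|C|$ rows, determined by $X_V$, and a matrix $M'$, determined by the entries of $X$ outside $I\times C$, with the following property. On $\mathcal E$, the matrix $A'=X_{I,C}+M'$ is nonsingular. For $j\in I$, column $j$ of $(A')^{-1}$ is the projection of $A^{-1}e_j$ onto $F_q^C$ along $L$. Moreover, for all $\ell$ and $b$,*

$$
\Delta_{\ell+1}(X,b+|F_0|)\le\operatorname{wt}(X_V)+\Delta_\ell(X_{I,C},b).\tag{4}
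$$

*Proof:* Let $Z$ be spanned by the columns of $A_V$ and the vectors $e_j$, $j\in J$. It is determined by $X_V$. On $\mathcal E$ we have $Z=AL$, so $\dim Z=N-|C|$. If the dimension is different, choose $I$ and $M'$ by any fixed rule.

Otherwise choose $I$, as a function of $Z$, with $F_q^N=Z\oplus F_q^I$. Let $\pi$ be the projection onto $F_q^I$ along $Z$. The restriction of $\pi A$ to $F_q^C$ has matrix

$$
A'=X_{I,C}+M_{I,C}+\pi A_{[N]\setminus I,\,C},
$$

which has the required form.

On $\mathcal E$, the kernel of $\pi A$ is $L$, so $A'$ is nonsingular. If $j\in I$ and $z\in F_q^C$ satisfy $A^{-1}e_j-z\in L$, then $A'z=\pi e_j=e_j$.

For (4), place the rows $[N]\setminus I$ and the columns $V\cup F_0$ in a new first layer, and ignore the columns $F_0$. ∎

Conditionally on $X_V$, and then on all entries outside $I\times C$, the entries of $X_{I,C}$ are still independent with law (1). Hence $A'$ is again a shifted random matrix, and induction is possible. We first apply this one column at a time.

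**Lemma 4.** *Let $p\le1/4$, and let $\lambda\ge1$ be an integer with $\lambda p\le1$. Put $\Lambda=2qn^2e^{d/2}$. For all $b\ge0$,*

$$
\mathbb E\Big[(\lambda p)^{-\Delta_\infty(X,b)/2}\,\mathbf 1\{A\text{ is }(\lambda,b)\text{-light}\}\Big]\le\Lambda^N .
$$

*Proof:* We use induction on $N$, for all $M$. If $N\le b$, then $\Delta_\infty(X,b)=0$ and the claim holds.

Otherwise the inverse of a light matrix has a column $y_j$ of weight $t\in[1,\lambda]$. There are at most $n(qn)^t\le(qn^2)^t$ choices for $j$ and $y_j$. Take $J=\{j\}$, $V=\operatorname{supp}y_j$ and $F_0=\emptyset$. Then $U=\operatorname{span}\{y_j\}$ satisfies (3).

Here $L=F_q^V$, so projection along $L$ only deletes coordinates. Thus $A'$ is also $(\lambda,b)$-light. Apply (4), the induction hypothesis to $A'$, and Lemma 1 to $X_V$. The expectation is at most

$$
\sum_{t=1}^N(qn^2)^te^{dt/2}\Lambda^{N-t}\le\Lambda^N .\qquad∎
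$$

We say that $(\ell,s)$ is *admissible* if $p\to0$, $d\to\infty$, $1\le s=o(n)$, and one of the following holds:

- $\ell$ is a fixed positive integer and $s=o(d^\ell)$;
- $\ell=\infty$ and $\ln n=O(d)$.

The following lemma is the main step. We use the standard bound $(eqn/s)^s$ on the number of vectors of length at most $n$ and weight at most $s$, for $1\le s\le n$.

**Lemma 5.** *Let $(\ell,s)$ be admissible, put $\sigma=\max\{s,d\}/n$, and fix $\varepsilon\in(0,1)$. Uniformly in $N\le n$, $M$ and $b\ge0$,*

$$
\Pr\{A\text{ is }(s,b)\text{-light and }\Delta_\ell(X,b+\varepsilon n)>\varepsilon dn\}\le\sigma^{\Omega(dn)} .
$$

*Proof:* Note that $\sigma\to0$. We treat finite $\ell$ by induction, and $\ell=\infty$ by the same step together with Lemma 4.

*The case $\ell=1$.* Here $s=o(d)$ and $\sigma=p$ for large $n$. Suppose that $A$ is light. Record all columns of $A^{-1}$ of weight at most $s$, their indices, and an information set $V$ of their span. Then $|V|\ge N-b$. The number of records is at most

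$$
4^n(eqn/s)^{sn}=p^{-o(dn)},
$$

because $s\ln(eqn/s)=s\ln(1/p)+s\ln(eqd/s)=o(d\ln(1/p))$.

Fix a record and the columns of $X$ outside $V$. The equations $Ay_j=e_j$ then determine $X_V$. A prescribed matrix of weight greater than $\varepsilon dn$ has probability at most $p^{\varepsilon dn}$. Since $\Delta_1(X,b)\le\operatorname{wt}(X_V)$, a union bound proves this case.

*The case $2\le\ell\le\infty$.* We may increase $s$ so that $s\ge d$, and then $\sigma=s/n$. Choose $\delta\to0$ slowly enough that $\delta\ge\max\{\sigma^{1/2},1/d\}$ and, if $\ell$ is finite, $s/d^\ell=o(\delta)$. Put

$$
\theta=\frac{s}{\delta d},\qquad\lambda=\lceil4\theta/\varepsilon\rceil,\qquad b'=b+\varepsilon n/4 .
$$

For large $n$,

$$
1\le\theta\le s,\qquad\lambda p\le\frac{5\sigma}{\varepsilon\delta}\le\sigma^{1/3}.\tag{5}
$$

If $\ell$ is finite, then $\theta=o(d^{\ell-1})$, so $(\ell-1,\theta)$ is admissible.

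Suppose that $A$ is $(s,b)$-light. Apply Lemma 2 to the columns of $A^{-1}$ of weight at most $s$. This gives a fingerprint for which $\mathcal E$ and (3) hold, with

$$
|J|\le\delta dn/s,\qquad|F_0|\le\varepsilon n/4 .
$$

By Lemma 2(c) and Lemma 3, the corresponding matrix $A'$ is $(\theta,b')$-light. The number of such fingerprints is at most

$$
2^n3^n(eq/\sigma)^{\delta dn}=\sigma^{-o(dn)}.\tag{6}
$$

If also $\Delta_\ell(X,b+\varepsilon n)>\varepsilon dn$, then (4) shows that one of two events occurs for this fingerprint:

1. $\mathcal E$ holds and $\operatorname{wt}(X_V)>\varepsilon dn/2$;
2. $A'$ is $(\theta,b')$-light and $\Delta_{\ell-1}(X_{I,C},b'+\varepsilon n/2)>\varepsilon dn/2$.

Now fix the fingerprint. By Lemma 1, Markov's inequality and (5), the first event has probability at most

$$
e^{dn/2}\sigma^{\varepsilon dn/12}=\sigma^{\Omega(dn)}.
$$

For the second event, condition on the entries outside $I\times C$. If $\ell$ is finite, the induction hypothesis with $\varepsilon/2$ gives the bound $\sigma^{\Omega(dn)}$, since $\max\{\theta,d\}/n\le\sigma$. If $\ell=\infty$, then $A'$ is $(\lambda,b')$-light, and Lemma 4 gives the bound $\Lambda^n\sigma^{\varepsilon dn/12}$. This is $\sigma^{\Omega(dn)}$ because $\Lambda^n=e^{O(dn)}$.

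Multiplying by (6) completes the proof. ∎

**Theorem 1.** *Let $(\ell,s)$ be admissible. For every fixed $\gamma>0$,*

$$
\Pr\{\operatorname{wt}(H^{-1})\le sn\text{ and }\Delta_\ell(H)>\gamma dn\}\le e^{-\omega(dn)} .
$$

*Proof:* Fix a small $\varepsilon<\gamma/4$. If $\operatorname{wt}(H^{-1})\le sn$, then $H$ is $(s/\varepsilon,\varepsilon n)$-light. The pair $(\ell,s/\varepsilon)$ is admissible. By Lemma 5, outside an event of probability $e^{-\omega(dn)}$, we then have $\Delta_\ell(H,2\varepsilon n)\le\gamma dn/2$.

By the Chernoff bound, some set of at most $2\varepsilon n$ columns has weight greater than $\gamma dn/2$ with probability at most $2^n(4e\varepsilon/\gamma)^{\gamma dn/2}$. For any given $K$, this is eventually below $e^{-Kdn}$ if $\varepsilon$ is small enough. ∎

### C. The Probability of the Inverse Being Sparse

We first construct matrices that match Theorem 1. A *monomial* matrix has exactly one non-zero entry in each row and each column.

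**Lemma 6.** *Let $p\to0$ and $d\to\infty$. If $\ell$ is a fixed positive integer and $s\ge d^{\ell-1}$, then $Q(s)\ge\exp(-(\kappa_\ell+o(1))dn)$.*

*Proof:* Fix an $\ell$-layering whose part sizes $n_k$ differ by at most one. Require the diagonal blocks of $H$ to be monomial and the blocks below them to be zero. Since $n_k!\,p^{n_k}\ge(n_kp/e)^{n_k}\ge1$ for large $n$, this has probability at least

$$
p_0^{\kappa_\ell n^2+O(1)}=\exp(-(\kappa_\ell+o(1))dn).
$$

Write $H=G+B$, where $G$ consists of the diagonal blocks. The entries above these blocks retain the law (1), and

$$
H^{-1}=\sum_{r=0}^{\ell-1}(-G^{-1}B)^rG^{-1}.
$$

For $\ell=1$, the weight is $n\le sn$. For $\ell\ge2$, each non-zero entry of the $r$-th term requires a path through $r+1$ increasing layers that uses $r$ non-zero entries of $B$. Hence the conditional mean of $\operatorname{wt}(H^{-1})$ is at most

$$
\sum_{r=0}^{\ell-1}\binom{\ell}{r+1}\lceil n/\ell\rceil^{r+1}p^r=(\ell^{-\ell}+o(1))\,nd^{\ell-1}\le sn/2 .
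$$

Markov's inequality proves the lemma. ∎

**Theorem 2.** *Let $p\to0$ and $d\to\infty$.*

*(i) If $\ell$ is a fixed positive integer and $d^{\ell-1}\le s=o(\min\{d^\ell,n\})$, then*

$$
Q(s)=\exp\Big(-\Big(\frac12+\frac1{2\ell}+o(1)\Big)pn^2\Big).
$$

*Given $\operatorname{wt}(H^{-1})\le sn$, with probability tending to one, $H$ has an $\ell$-layering with parts of size $(1+o(1))n/\ell$ and only $o(pn^2)$ non-zero entries in its lower region.*

*(ii) If $\ln n=O(d)$, $s=o(n)$ and $\ln s/\ln d\to\infty$, then $Q(s)=\exp(-(1/2+o(1))pn^2)$.*

*Proof:* The lower bounds follow from Lemma 6. In (ii), we apply it for every fixed $\ell$.

For the upper bounds, let $S$ count the non-zero entries in a fixed set of $a$ positions. For $0<\gamma<1$, Markov's inequality applied to $\gamma^S$ gives

$$
\Pr\{S\le\gamma dn\}\le\exp\big(-(1-\gamma)pa+\gamma\ln(1/\gamma)\,dn\big).\tag{7}
$$

In (i), there are at most $\ell^{2n}=e^{o(dn)}$ layerings, and each lower region has size at least $\kappa_\ell n^2$. Combine Theorem 1 with (7), and let $\gamma\to0$. This gives the exponent.

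If $\sum_k(|R_k|-n/\ell)^2\ge\eta n^2$ for a fixed $\eta>0$, the lower region has size at least $(\kappa_\ell+\eta/2)n^2$. For small $\gamma$, such layerings contribute $o(Q(s))$, by (7). So does the event in Theorem 1. Letting $\eta$ and $\gamma$ tend to zero slowly proves the structural statement.

In (ii), order the rows and columns according to a layering that attains $\Delta_\infty(H)$. Its lower region contains every position on or below the diagonal. Cut both orders into $r$ nearly equal intervals, with $r$ fixed. The blocks strictly below the diagonal have total size $(1-1/r)n^2/2-O(1)$, and there are at most $r^{2n}$ choices for their union. Apply Theorem 1 and (7), and let $\gamma\to0$ and $r\to\infty$. ∎

*Remark:* The case $s=d$, $\ell=2$ satisfies the hypotheses of (i) whenever $p\to0$ and $d\to\infty$. Thus

$$
\Pr\{\operatorname{wt}(H^{-1})\le pn^2\}=\exp(-(3/4+o(1))pn^2).
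$$

Given this event, typically half of the coded packets combine only $o(d)$ source packets on average. Likewise, half of the source packets appear in only $o(d)$ coded packets on average.

### D. Inverses of Constant Density

The next theorem also covers a fixed sparsity $p_0$.

**Theorem 3.** *Fix $\beta\in(0,1-1/q)$. If $p\le1-1/q$ and $\ln n=O(d)$, then $Q(\beta n)=\exp(-\Theta(pn^2))$.*

*Proof:* For large $n$, monomial matrices give $Q(\beta n)\ge n!\,p^np_0^{n^2}\ge e^{-qpn^2}$.

Suppose that the upper bound fails. Along a subsequence, $Q(\beta n)=e^{-\rho dn}$ with $\rho\to0$, and either $p\to0$ or $p$ is bounded away from zero. Choose $\alpha\to0$ with $\rho=o(\alpha)$ and $\alpha d\to\infty$. Put $k=\lfloor\alpha d/\ln q\rfloor$, so that $k\to\infty$ and $k=o(n)$.

Fix $\beta'\in(\beta,1-1/q)$ and put $\eta=1-\beta/\beta'$. Call a vector *biased* if its weight is at most $\beta'n$. There are at most $q^{(1-c)n}$ biased vectors, for some constant $c>0$. If $\operatorname{wt}(H^{-1})\le\beta n^2$, at least $\eta n$ columns of $H^{-1}$ are biased.

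Select biased columns one at a time, each at Hamming distance greater than $\alpha n$ from the span of those already selected. Stop after $k$ selections or when no selection is possible. Let $J$ be the selected indices and $W$ the span.

*Case 1: $|J|=k$.* Every non-zero vector of $W$ has weight greater than $\alpha n$, and the rows of $H$ outside $J$ are orthogonal to $W$. For fixed $W$, orthogonality of characters shows that one row has this property with probability

$$
q^{-k}\sum_{u\in W}\Big(1-\frac{qp}{q-1}\Big)^{\operatorname{wt}(u)}\le q^{-k}+e^{-\alpha d}\le2q^{-k}.
$$

So this case has probability at most

$$
2^nq^{(1-c)kn}(2q^{-k})^{n-k}=e^{-(c+o(1))\alpha dn}.
$$

*Case 2: $|J|<k$.* Subtract a nearest vector of $W$ from each unselected biased column. The resulting matrix is $H^{-1}(\mathrm{Id}-K)$, where $K$ is supported on the rows in $J$ and the columns outside $J$. Since $K^2=0$, its inverse is $H+KH$.

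Hence $H+M$ is $(\alpha n,b)$-light, with $b=(1-\eta)n+k$, for some matrix $M$ with fewer than $k$ non-zero rows. There are at most $2^nq^{kn}=e^{o(dn)}$ such matrices. We show that each contributes $e^{-\Omega(dn)}$, uniformly in $M$.

If $p$ is bounded away from zero, record $\lceil\eta n/2\rceil$ columns of $(H+M)^{-1}$ of weight at most $\alpha n$. There are at most $2^n(eq/\alpha)^{\alpha n^2}=e^{o(n^2)}$ records. Each imposes $\lceil\eta n/2\rceil$ independent affine equations on every row of $H$. The total probability is at most $e^{o(n^2)}p_0^{\eta n^2/2}=e^{-\Omega(dn)}$.

If $p\to0$, apply Lemma 5 with $\ell=\infty$, $s=\alpha n$ and a small fixed $\varepsilon<\eta/4$. Outside an event of probability $e^{-\omega(dn)}$, we obtain $\Delta_\infty(H,b+\varepsilon n)\le\varepsilon dn$. At least $\eta n/2$ columns are not ignored.

Order the rows and columns by layers, and put $r=\lfloor\eta n/4\rfloor$. The last $r$ rows and the first $r$ columns that are not ignored form a submatrix inside the lower region. Thus $H$ has an $r\times r$ submatrix of weight at most $\varepsilon dn$. By (7) and a union bound over at most $4^n$ choices, this has probability $e^{-\Omega(dn)}$ for small $\varepsilon$.

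The two cases give $Q(\beta n)\le e^{-(c+o(1))\alpha dn}+e^{-\Omega(dn)}$, which contradicts $\rho=o(\alpha)$. ∎

*Remark:* The condition $\ln n=O(d)$ holds whenever $H$ is nonsingular with probability bounded away from zero. Indeed, that probability is at most $(1-p_0^n)^n$, the probability of having no zero row.

## IV. Consequences and Comparison

Table I summarizes Theorem 2. The exponent is constant between consecutive powers of $d$ and drops each time the inverse can accommodate another layer.

**Table I.** Exponents for $p\to0$, $d\to\infty$ and $s=o(n)$.

| Average column weight $s$ allowed in $H^{-1}$ | Limit of $-\ln Q(s)/(pn^2)$ | Layers |
|---|---|---|
| $1\le s=o(d)$ | $1$ | $1$ |
| $d\le s=o(d^2)$, which includes the prediction of [1] | $3/4$ | $2$ |
| $d^2\le s=o(d^3)$ | $2/3$ | $3$ |
| $d^{\ell-1}\le s=o(d^\ell)$ | $1/2+1/(2\ell)$ | $\ell$ |
| $s=d^{\omega(1)}$, with $\ln n=O(d)$ | $1/2$ | unbounded |

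The first consequence concerns matrices of a prescribed weight.

**Corollary 1.** *Let $w$ be an integer with $w/n\to\infty$ and $w=o(n^2)$, and fix $K\ge1$. Among the $n\times n$ matrices over $F_q$ of weight $w$, the fraction that have an inverse of weight at most $Kw$ is $(1/4+o(1))^w$.*

*Proof:* Take $p=w/n^2$. Then $\Pr\{\operatorname{wt}(H)=w\}\ge1/(n^2+1)$, and given this event $H$ is uniform. Apply Theorem 1 with $\ell=2$ and $s=Kd$. Apart from an $e^{-\omega(w)}$ fraction of all matrices of weight $w$, those being counted have at least $(1-\gamma)w$ non-zero entries in a rectangle $R_1\times C_2$ of area at most $n^2/4$.

There are at most $4^n$ rectangles. Each accounts for a fraction at most $\binom{w}{\lfloor\gamma w\rfloor}4^{-(1-\gamma)w}$. Letting $\gamma\to0$ gives the upper bound.

For the lower bound, consider

$$
\begin{pmatrix}G_1&B\\0&G_2\end{pmatrix},
$$

where $G_1,G_2$ are monomial of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$ and $\operatorname{wt}(B)=w-n$. The inverse has weight exactly $w$. For large $n$, these matrices form a fraction

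$$
\lfloor n/2\rfloor!\,\lceil n/2\rceil!\;\frac{\binom{\lfloor n^2/4\rfloor}{w-n}}{\binom{n^2}{w}}\ge\Big(\frac n{3e}\Big)^n\Big(\frac{w-n}{n^2}\Big)^n\Big(\frac14-o(1)\Big)^{w-n}\ge\Big(\frac14-o(1)\Big)^w.\qquad∎
$$

The second consequence measures the least change of ensemble under which the inverse is as sparse as [1, Lem. 3] assumes.

**Corollary 2.** *Let $p\to0$ and $d\to\infty$, and let $\mu$ be the law of $H$ conditioned on being nonsingular. Among all laws $\nu$ on nonsingular matrices whose inverse has mean weight at most $pn^2$, the least relative entropy $D(\nu\|\mu)$ is $(3/4+o(1))pn^2$ nats.*

*Proof:* Choose $s$ with $d=o(s)$ and $s=o(\min\{d^2,n\})$. Let $\mathcal A$ be the set of matrices with an inverse of weight at most $sn$. Markov's inequality gives $\nu(\mathcal A)\ge1-d/s$. By the data processing inequality, (2) and Theorem 2,

$$
D(\nu\|\mu)\ge\nu(\mathcal A)\ln\frac1{\mu(\mathcal A)}-\ln2\ge(3/4-o(1))pn^2 .
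$$

Conditioning $\mu$ on $\operatorname{wt}(H^{-1})\le pn^2$ attains this value. ∎

These results concern the inverse model used in [1]. They are asymptotic, and do not contradict the numerical agreement reported there for the decoding probability at $n\le128$.

## V. Conclusion and Future Work

We determined the exponent of the probability that a sparse random matrix over a fixed finite field has a sparse inverse, in the ranges of Table I. In those ranges, block triangular matrices attain the exponent, and cancellation does not improve it. In particular, for $p\to0$ and $pn\to\infty$, a matrix whose inverse is as sparse as [1] assumes typically has three quarters of its positions almost empty.

Three questions remain open. We have not determined the exponent throughout the transition windows $s=\Theta(d^\ell)$. For $s=\Theta(n)$, Theorem 3 gives its order but not its constant. Finally, our fingerprint counts use a fixed $q$, and growing fields would need a separate argument.

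## Appendix

We use two theorems of Edmonds [17], [18]. Let $r$ be the rank function of a matroid on a finite set $E$, and let $\lambda$ be a positive integer.

- *Covering:* $E$ can be partitioned into $\lambda$ independent sets if and only if $|T|\le\lambda r(T)$ for all $T\subseteq E$.
- *Packing:* $E$ contains $\lambda$ disjoint bases if and only if $|E\setminus T|\ge\lambda(r(E)-r(T))$ for all $T\subseteq E$.

For a subspace $W$, we use the matroid with $r(T)=\dim W|_T$. Its bases are the information sets of $W$.

*Proof of Lemma 1:* The rows are independent, so it suffices to prove the bound $e^{p|V|/2}$ for a single row $h$ and a linear functional $\varphi$.

Put $x=(\lambda p)^{-1/2}$. Define $\psi(0)=1$ and $\psi(a)=-1/(q-1)$ for $a\ne0$. Let $\chi$ be a nontrivial additive character of $F_q$, and let $u$ be uniform in $U$. The indicator of the constraints equals $\mathbb E_u\chi(h\cdot u-\varphi(u))$. Averaging over $h$ bounds the required expectation by

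$$
\mathbb E_u\prod_{c\in V}|p_0+px\,\psi(u_c)|\le\mathbb E_u\exp\Big(px\sum_{c\in V}\psi(u_c)\Big).
$$

Here we used $px\le\sqrt p\le p_0$, which makes each term inside the absolute value nonnegative.

By (3) and the covering theorem, $V$ has a partition $B_1,\dots,B_\lambda$ such that the coordinates of $u$ in each $B_i$ are independent and uniform. For such a coordinate, $\psi(u_c)$ has mean zero and lies in $[-1,1]$. Hölder's inequality and Hoeffding's lemma give the upper bound

$$
\prod_{i=1}^{\lambda}\Big(\mathbb E\exp\Big(\lambda px\sum_{c\in B_i}\psi(u_c)\Big)\Big)^{1/\lambda}\le\exp\big(|V|\lambda p^2x^2/2\big)=e^{p|V|/2}.\qquad∎
$$

*Proof of Lemma 2:* The support of a subspace is the union of the supports of its vectors. For $J\subseteq G$ and $V\subseteq[N]$, define $W,U$ as in the statement and put $F=[N]\setminus V$. Call $(J,V)$ *valid* if:

1. $U$ satisfies (3);
2. $|\operatorname{supp}Z|>\lambda\dim Z$ for every non-zero subspace $Z\subseteq W|_F$;
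3. $\theta\dim U\le|V|$.

The pair $(\emptyset,\emptyset)$ is valid. Take a valid pair with $|J|$ maximal. Then

$$
|J|=\dim U+\dim W|_F\le|V|/\theta+|F|/\lambda\le N/\theta .
$$

We claim that every $y_j|_F$ is within Hamming distance $\theta$ of $W|_F$. Suppose that this fails for some $j$, and put $W'=W+\operatorname{span}\{y_j\}$. Choose a subspace $Z\subseteq W'|_F$ that maximizes

$$
g(Z)=\lambda\dim Z-|\operatorname{supp}Z|,
$$

and has the largest dimension among the maximizers. Put $V'=\operatorname{supp}Z$. By maximality, $Z$ contains every vector of $W'|_F$ supported in $V'$.

Let $U'=W'\cap F_q^{V\cup V'}$. Since $y_j|_F\notin W|_F$, restriction to $F$ maps $U'$ onto $Z$ with kernel $U$. We check that $(J\cup\{j\},V\cup V')$ is valid.

*Condition 1.* Let $T'\subseteq V'$. The subspace of $Z$ that vanishes on $T'$ has dimension $\dim Z-\dim Z|_{T'}$ and support of size at most $|V'|-|T'|$. Maximality of $g(Z)$ therefore gives $|T'|\le\lambda\dim Z|_{T'}$. For $T\subseteq V$, the space $U$ vanishes on $T'$, so

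$$
\dim U'|_{T\cup T'}\ge\dim U|_T+\dim Z|_{T'}\ge(|T|+|T'|)/\lambda .
$$

*Condition 2.* Suppose that a non-zero subspace $Z_1\subseteq W'|_{F\setminus V'}$ has $g(Z_1)\ge0$. Its preimage in $W'|_F$ has dimension $\dim Z+\dim Z_1$ and support $V'\cup\operatorname{supp}Z_1$. The preimage has $g$-value at least $g(Z)$ and larger dimension, a contradiction.

*Condition 3.* Put $a=\dim Z$. It suffices to show that $|V'|\ge\theta a$, which is clear for $a=0$. If $a=1$, then $g(Z)\ge0$ and condition 2 for $(J,V)$ imply $Z\not\subseteq W|_F$. So $Z$ is spanned by $y_j|_F-w$ for some $w\in W|_F$, and $|V'|>\theta$. If $a\ge2$, then $Z\cap W|_F$ has dimension at least $a-1$, and $|V'|>\lambda(a-1)\ge\theta a$.

The new pair is valid, contradicting the maximality of $|J|$. This proves the claim. For each $j\in G$, choose $z_j\in F_q^F$ of weight at most $\theta$ with $y_j|_F-z_j\in W|_F$.

For $T\subseteq F$, apply condition 2 to the subspace of $W|_F$ that vanishes on $T$. This gives the hypothesis of the packing theorem. Hence $F$ contains $\lambda$ disjoint information sets of $W|_F$, each of size at most $N/\lambda$.

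Each support $\operatorname{supp}z_j$ meets at most $\theta$ of these sets. So one of them, $F_0$, meets at most $\theta N/\lambda$ of the supports. Put $C=F\setminus F_0$. Since $F_0$ is an information set, $F_q^N=L\oplus F_q^C$. Whenever $\operatorname{supp}z_j$ avoids $F_0$, the vector $z_j$ is the projection of $y_j$ onto $F_q^C$ along $L$. This proves (a)–(c). ∎
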